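# The Limits of Testing Sufficiency a Few Attributes at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Benger and Ligett showed that sufficiency can be unattainable when a protected attribute is not encoded in the data, and gave a criterion that detects some such cases. We determine how far criteria of this kind can be improved, when many attributes are protected, by letting them examine any $k$ attributes together. With an unrestricted label alphabet, the worst-case guarantee does not improve at all. If every binary attribute passes their criterion, a single predictor deviates from sufficiency by at most half a bit on each. Yet for every $k$ we construct populations in which each $k$-tuple of attributes admits exact sufficiency and nearly exact separation, while every predictor deviates from sufficiency by almost half a bit on some attribute. For binary attributes, $L\ge2$ labels and small $\varepsilon$, we also find the least $k$ for which exact sufficiency on every $k$ attributes implies total variation deviation at most $\varepsilon$ on all of them. Up to absolute constants, it is $\varepsilon^{-2}\log\binom{L+\lceil\varepsilon^{-2}\rceil}{L}$.

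**Keywords and phrases** Algorithmic fairness, sufficiency, multicalibration, information theory, Helly-type theorems

## 1 Introduction

A predictor satisfies *sufficiency* if, once its output is known, the true label carries no information about the protected attribute. It satisfies *separation* if, once the label is known, its output carries no such information. The two requirements usually conflict [7, 18]. Benger and Ligett [4] measure their violation by conditional $f$-information and describe which pairs of violations are achievable.

Their analysis distinguishes two situations. If the data $X$ accounts for all the dependence between the attribute $A$ and the label $Y$, then sufficiency is achievable and can be traded against separation. Otherwise it may be out of reach: no predictor is sufficient when $I(A;X)<I(A;Y)$. They point out that this matters for multicalibration, where group membership is normally assumed to be a function of the data.

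Multicalibration, however, concerns many attributes, and their criterion examines one. It is natural to strengthen it by using better inequalities and applying them to several attributes together. The strongest criterion of this kind rejects whenever some $k$ attributes have no common sufficient predictor. We study how much unavoidable unfairness such a criterion can miss.

### 1.1 Our contribution

We first observe that the criterion of [4] has a partial converse. If every binary attribute passes it, one predictor has $I(A_i;Y|R)\le\frac12$ bit for all $i$ (Proposition 3).

Our first main result is that this constant cannot be improved for any $k$, if the label alphabet is unrestricted (Theorem 5). We construct populations in which every $k$-tuple of attributes admits exact sufficiency with arbitrarily small deviation from separation, and yet every predictor has $I(A_i;Y|R)\ge\frac12-\varepsilon$ bits for some $i$. A variant addresses the tradeoff theorem of [4]. There, all attributes are functions of the data and no $k$ of them exhibit an appreciable tradeoff. Nevertheless, for every predictor, the two deviations add up to almost half a bit on some attribute, which is again the largest possible value.

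With a bounded label alphabet, increasing $k$ does help. For binary attributes and total variation, whatever is achievable on every $k$ attributes is approximately achievable on all of them (Theorem 8). Our second main result gives the rate for sufficiency, up to absolute constants, for every number of labels $L\geq 2$ and all small $\varepsilon$ (Theorem 10). For binary labels one must examine $\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$ attributes, and for $L\ge\varepsilon^{-3}$ the number is $\Theta(\varepsilon^{-4}\log L)$.

### 1.2 Related Work

Information-theoretic relaxations of separation and sufficiency are studied in [4, 13, 15], and optimal classification under sufficiency in [5], in each case for a single attribute. Multicalibration [12, 14] treats many groups that are defined by the data, so that a solution always exists. The sample complexity lower bound of Collina et al. [8] uses groups that force a multicalibrated predictor to be accurate. Our anchor attributes in Section 4.3 play a similar role.

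For one attribute, $\min_R I(A;Y|R)$ is the intrinsic information of Maurer and Wolf [19]. The closest earlier example we know of is due to Gisin, Renner and Wolf [11]. Their distribution has positive intrinsic information, which vanishes whenever both variables are reduced to single bits. We leave the label intact, allow any fixed number of attributes, and obtain the optimal size of the gap.

Theorems 8 and 10 are in the spirit of the no-dimension Helly theorem of Adiprasito et al. [1]. Ivanov [16] and Ivanov and Kadets [17] treat other normed spaces, including the logarithmic dependence on dimension in $\ell_1$. Those lower bounds concern general convex sets, whereas ours must be realized by conditional independence constraints. These constraints are not convex in $P(R|X)$, and our upper bound uses a different argument.

Several tools are borrowed. The graph in Theorem 5 is a $\mathbb Z/2$-homology cover. Arzhantseva, Guentner and Špakula [2] used such covers to build a space that embeds coarsely in Hilbert space but lacks property A, and our example translates that phenomenon into information theory. Theorem 8 combines the conditioning argument of correlation rounding [3] with an individual-sample information bound of the kind used in [6]. Section 4.3 uses the complex Riesz products of Salem and Zygmund [20].

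## 2 Preliminaries

We use the model of [4] with several attributes. A *population* is a joint distribution of finite random variables $X$, $Y$ and $(A_i)_{i\in\mathcal I}$, where $\mathcal I$ is finite. A *predictor* is a finite random variable $R$ generated from $X$ alone, by a conditional distribution $P(R|X)$.

### 2.1 Deviations from the Fairness Criteria

▶ **Definition 1** (Deviations [4])**.** *For a predictor $R$ and an attribute $A$, let*
$$\Delta_{\rm sep}(R;A):=I_f(A;R|Y),\qquad \Delta_{\rm suff}(R;A):=I_f(A;Y|R).$$

We need two choices of $I_f$. One is Shannon's conditional mutual information, which we always write out as $I$. The other, for which we reserve the symbol $\Delta$, is
$$I_{\rm TV}(U;V|W)=\mathrm{TV}\big(P(U,V,W),\,P(U|W)P(V,W)\big).$$
For $A,Y\in\{0,1\}$, the resulting $\Delta_{\rm suff}$ is twice the calibration error $\mathbb E_R|\operatorname{Cov}[A,Y|R]|$ [4, Proposition 8].

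*Time-sharing* means choosing one of several predictors at random, independently of the individual, and reporting both the choice and its output. It averages all deviations. We also use the fact that post-processing cannot increase $\Delta_{\rm sep}$ [4, Theorem 17].

### 2.2 Notation

For $S\subseteq\mathcal I$ we write $A_S=(A_i)_{i\in S}$. Logarithms are natural, so half a bit is $\frac12\log2$. We write $H$ for entropy, $[n]$ for $\{1,\dots,n\}$, and $e_y$ for the standard basis vector indexed by the label $y$.

## 3 Local Criteria for Impossibility

Consider any criterion that proves sufficiency unattainable from the law of $(X,Y,A_S)$, for a single set $S$ of at most $k$ attributes. The following populations escape all such criteria.

▶ **Definition 2** (Local sufficiency)**.** *A population is* $k$-locally sufficient *if for every $S\subseteq\mathcal I$ with $|S|\le k$ there is a predictor $R_S$ such that $A_i\perp Y\mid R_S$ for all $i\in S$.*

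By [4, Corollary 16], 1-local sufficiency implies $I(A_i;X)\ge I(A_i;Y)$ for all $i$. This weak condition already gives a guarantee for all attributes at once.

▶ **Proposition 3.** *Let $R$ time-share equally between $X$ and a constant, and let $A$ be any attribute.*

1. *If $I(A;X)\ge I(A;Y)$, then $I(A;Y|R)\le\frac12H(A)$.*
2. *If $A\perp Y\mid X$, then $I(A;Y|R)+I(A;R|Y)\le\frac12H(A)$.*

**Proof.** We have $2I(A;Y|R)=I(A;Y)+I(A;Y|X)$ and $2I(A;R|Y)=I(A;X|Y)$. In both cases, the chain rule bounds twice the quantity in question by $I(A;X,Y)\le H(A)$. ◀

One might expect a much better guarantee when the attributes are locally compatible with both criteria. In the exact case this is so, by the classical double Markov argument [9].

▶ **Proposition 4.** *If each attribute has a predictor satisfying both separation and sufficiency, then one predictor satisfies both for every attribute.*

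**Proof.** Let $R_i$ be the predictor for $A_i$. The two criteria give
$$\Theta_i:=P(A_i|Y)=P(A_i|Y,R_i)=P(A_i|R_i)$$
almost surely. Since $Y\perp R_i\mid X$, the variable $\Theta_i$ is independent of itself given $X$, and so it is a function of $X$. Thus $R=(\Theta_i)_{i\in\mathcal I}$ is a predictor. It satisfies separation because it is a function of $Y$, and sufficiency because $P(A_i|Y,R)=\Theta_i$ is a function of $R$. ◀

## 4 Main Results

We address the following question:

*If every $k$ attributes can be treated fairly, how fairly can all of them be treated by a single predictor?*

### 4.1 Half a Bit Can Escape Every Local Criterion

The next theorem shows that both parts of Proposition 3 remain optimal under far stronger hypotheses. It also shows that Proposition 4 has no approximate version that is uniform over alphabets.

▶ **Theorem 5.** *For all $q\ge2$, $k\ge1$ and $\varepsilon>0$, there are two populations with $q$-valued attributes and the following properties. In both, every $S$ with $|S|\le k$ has a predictor $R_S$ with*
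$$I(A_S;Y|R_S)=0\qquad\text{and}\qquad I(A_S;R_S|Y)\le\varepsilon .$$

1. *In the first, every predictor $R$ satisfies $\max_i I(A_i;Y|R)\ge\frac12\log q-\varepsilon$.*
2. *In the second, every attribute is a function of $X$, and every predictor $R$ satisfies*
$$\max_i\big[I(A_i;Y|R)+I(A_i;R|Y)\big]\ge\tfrac12\log q-\varepsilon .$$

We call these the *hidden* and the *visible* case. In both, $X$ and $Y$ are the endpoints of a random edge in a graph. Half of the time an attribute equals a slowly varying function of the position, and otherwise it equals a symbol $B$ written on the edge. Reporting $k$ of the slowly varying functions reveals almost nothing beyond $Y$. Reporting most of them confines $X$ to a few balls. The graph is a forest on those balls, so $Y$ then identifies $X$ and exposes $B$.

**The graph.** Let $n$ be a large integer, and put
$$d=qn,\qquad \rho=dn,\qquad \rho'=2\rho+2n,\qquad g=2n(2\rho'+1).$$
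We need a $d$-regular bipartite graph $G=(U,V,E)$ of girth greater than $g$, with a map $b:E\to\mathbb Z_q$ that is equidistributed on the edges at each $v\in V$. On the edges at each $u\in U$, the map should be equidistributed in the hidden case and constant in the visible case.

Regular bipartite graphs of any degree and arbitrarily large girth exist, by [10] and a bipartite double cover. Properly color the edges of one with $d$ colors, using König's theorem, and let $b$ be the color modulo $q$. This gives the hidden case. For the visible case, replace each edge $uv$ of that graph by the edges joining $(u,j)$ to $(v,j+b(uv))$ for $j\in\mathbb Z_q$, and give such an edge the symbol $j$. The result is a cover, so its girth is no smaller.

Next, form the graph whose vertices are the pairs $(w,F)$ with $w\in U\cup V$ and $F\subseteq E$, joining $(u,F)$ to $(v,F\triangle\{uv\})$ for each $uv\in E$. Let $\Gamma$ be one of its connected components. It covers $G$, so it is $d$-regular, has girth greater than $g$, and inherits the map $b$. Its vertices over $U$ are *data vertices*, and those over $V$ are *labels*. As in [2, Proposition 3.11], any two of its vertices satisfy
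$$|F\triangle F'|\ge\min\big\{g,\ \operatorname{dist}\big((w,F),(w',F')\big)\big\}.\tag{1}$$
Indeed, $F\triangle F'$ is the set of edges used an odd number of times by a walk from $w$ to $w'$. If it has at most $g$ edges, it is a forest with no odd-degree vertices other than $w$ and $w'$. It is then a possibly trivial path from $w$ to $w'$, whose lift joins the two vertices.

**The attributes.** An index is a pair $i=(W,h)$. Here $W\subseteq E$ contains exactly one edge at each vertex of $V$, and $h$ maps subsets of $W$ to $\mathbb Z_q\cup\{*\}$. Define
$$T_i(w,F):=h(F\cap W).$$
In the *core population*, $(X,Y)$ is a uniformly random edge of $\Gamma$, with $X$ its data vertex, and
$$A_i:=\begin{cases}T_i(X)&\text{if }T_i(X)\ne *,\\ B:=b(XY)&\text{otherwise.}\end{cases}$$

Let $\mathbf i$ be a random index in which $W$ is uniform and the values of $h$ are independent. Each value is $*$ with probability $\frac12$ and uniform in $\mathbb Z_q$ otherwise. We record three properties.

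**(P1)** For each index $i$ and label $y$, at most one neighbor $x$ of $y$ has $T_i(x)\ne T_i(y)$.

**(P2)** For each edge $xy$, we have $P(T_{\mathbf i}(x)\ne T_{\mathbf i}(y))\le1/d$.

**(P3)** If $\operatorname{dist}(x,x')>\rho$, then for each $a$ the events $T_{\mathbf i}(x)=a$ and $T_{\mathbf i}(x')=a$ have covariance at most $e^{-n}$.

The first two hold because $T_i$ can change only across edges lying over $W$. For the third, (1) shows that $W$ misses $F\triangle F'$ with probability at most $e^{-\rho/d}=e^{-n}$. For every other $W$ the two values are independent, and their marginal laws do not depend on $W$.

The following lemma splits any distribution of $X$ into a diffuse part and a part that can be decoded from $Y$.

▶ **Lemma 6.** *Let $X$ have any law $\nu$ on the data vertices, and let $Y$ be a uniform neighbor of $X$. There is a set $K$ of data vertices such that:*

1. *the ball of radius $\rho$ around any data vertex outside $K$ has $\nu$-mass less than $1/n$;*
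2. *some function of $Y$, except with probability $1/n+1/d$, returns $X$ when $X\in K$ and returns "outside" when $X\notin K$.*

**Proof.** Call a data vertex *heavy* if its ball of radius $\rho$ has mass at least $1/n$. Let $K_j$ be the set of data vertices within distance $2j$ of a heavy vertex. For some $0\le j<n$ we have $\nu(K_{j+1}\setminus K_j)\le1/n$. Take $K=K_j$, so that the first claim holds.

A maximal set of heavy vertices with pairwise distances greater than $2\rho$ has at most $n$ elements. The balls of radius $\rho'$ around them cover $K$ and its neighbors. In the subgraph induced by these balls, a shortest path has at most $2\rho'+1$ vertices in each ball. Every component therefore has diameter less than $n(2\rho'+1)=g/2$. A component containing a cycle would contain one of length at most $g$, so the subgraph is a forest. Root each of its trees.

Return "outside" if $Y$ has no neighbor in $K$ or is a root, and otherwise return the parent of $Y$. If $X\in K$, all but at most one of its $d$ neighbors are its children. If $X\notin K_{j+1}$, then $Y$ has no neighbor in $K$. This proves the error bound. ◀

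▶ **Lemma 7.** *In the core population, statements 1 and 2 of Theorem 5 hold with $o(1)$ in place of $\varepsilon$. Here $o(1)$ tends to zero as $n\to\infty$ with $q$ fixed, uniformly over predictors.*

**Proof.** Draw $\mathbf i$ independently of $(X,Y,R)$, and write $A=A_{\mathbf i}$ and $\ell=\log q$. It suffices to prove the bounds on average over $\mathbf i$.

We first condition everything on a value $R=r$. The label is still a uniform neighbor of $X$, so Lemma 6 applies with $\nu=P(X|r)$. Let $w=\nu(K)$. Define $C=1$ if $X\in K$; $C=2$ if $X\notin K$ and $T_{\mathbf i}(X)\ne*$; and $C=3$ otherwise. These cases have probabilities $w$, $\frac{1-w}2$ and $\frac{1-w}2$. Put
$$H_c:=P(C=c)\,H(A\mid\mathbf i,C=c).$$

Let $O$ record $C$, together with $A$ when $C\ne3$. We can guess $O$ from $(\mathbf i,Y)$ by running the decoder of Lemma 6, and using $T_{\mathbf i}(Y)$ in place of $T_{\mathbf i}(X)$ if it returns "outside". By (P2), the error probability is at most $1/n+2/d$. Since $O$ takes at most $2q+1$ values, Fano's inequality gives
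$$H(A|\mathbf i,Y)\le H(O|\mathbf i,Y)+H(A|\mathbf i,O)\le H_3+o(1).\tag{2}$$
On the other hand, $H(A|\mathbf i)\ge H(A|\mathbf i,C)=H_1+H_2+H_3$.

To evaluate $H_2$, let $m_a=\nu\{x\notin K:T_{\mathbf i}(x)=a\}$ for $a\in\mathbb Z_q$. This random variable has mean $\frac{1-w}{2q}$. Its variance is at most $1/n+e^{-n}$, by (P3) and the first part of Lemma 6. Uniform continuity on $[0,1]^q$ yields
$$H_2=\mathbb E\sum_a m_a\log\frac{\sum_{a'}m_{a'}}{m_a}=\frac{1-w}2\,\ell+o(1).$$
Consequently,
$$I(A;Y|\mathbf i)\ge H_1+\frac{1-w}2\,\ell-o(1).\tag{3}$$

In the hidden case $B$ is uniform given $(\mathbf i,X)$, so $H_1\ge w\,H(A|\mathbf i,X,C=1)=w\ell/2$. Averaging (3) over $r$ proves statement 1.

For the visible case, remove the conditioning on $r$ and let $\bar w$ be the mean of $w$. From (3),
$$I(A;Y|\mathbf i,R)\ge(1-\bar w)\ell/2-o(1).$$
By (P1), the law of $A_i$ given $Y=y$ is within total variation $1/d$ of uniform whenever $T_i(y)=*$. Hence $H(A|\mathbf i,Y)\ge\ell/2-o(1)$. Averaging (2) and using $H_3\le(1-w)\ell/2$, we obtain
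$$I(A;R|\mathbf i,Y)=H(A|\mathbf i,Y)-H(A|\mathbf i,Y,R)\ge\bar w\ell/2-o(1).$$
Adding the two bounds proves statement 2. The attributes are functions of $X$ in this case because $B$ is. ◀

To make local sufficiency exact, we add a small set of individuals about whom everything is known.

**Proof of Theorem 5.** With probability $1-\tau$, draw an individual from the core. With probability $\tau$, draw one from a *reserve*, in which the label and all the attributes are independent and uniform, and $X$ lists their values. In both parts, $Y$ is uniform on the labels of $\Gamma$. We choose $\tau$ small in terms of $q,k,\varepsilon$, and then $n$ large.

Let $Z$ indicate the reserve. For every predictor,
$$I(A_i;Y|R)\ge I(A_i;Y|R,Z)-H(Z)\ge(1-\tau)\,I(A_i;Y|R,Z=0)-H(Z),$$
and the same holds with $Y$ and $R$ exchanged. Statements 1 and 2 now follow from Lemma 7.

For the local claim we may assume $|S|=k$. Write $T_S=(T_i)_{i\in S}$. For $t\in(\mathbb Z_q\cup\{*\})^S$, let $Q_t$ be the law of the vector obtained by substituting one uniform element of $\mathbb Z_q$ for all the stars in $t$. By (P1), in the core,
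$$M_t(a|y):=P\big(T_S(X)=t,\,A_S=a\mid y\big)\le\mathbf 1[t=T_S(y)]\,Q_t(a)+k/d .$$
With $\kappa=\sqrt{k/d}$, this is at most
$$M'_t(a|y):=\big(\mathbf 1[t=T_S(y)]+\kappa\big)\big(Q_t(a)+\kappa\big).$$
For large $n$ and every $y$,
$$\sum_{t,a}(M'_t-M_t)(a|y)=\big(1+(q+1)^k\kappa\big)\big(1+q^k\kappa\big)-1\le\tau q^{-k}.\tag{4}$$

On the core, let $R_S=T_S(X)$. Assign a reserve individual with $(A_S,Y)=(a,y)$ the output $t$ with probability
$$\frac{(1-\tau)(M_t'-M_t)(a|y)}{\tau q^{-k}}.$$
These probabilities sum to at most one by (4). With the remaining probability, output a separate symbol that names $y$.

Then $P(R_S=t,A_S=a,Y=y)=(1-\tau)P(y)M'_t(a|y)$, which is a function of $a$ times a function of $y$. On the remaining outputs $Y$ is constant. Thus $A_S\perp Y\mid R_S$.

Finally, $R_S=T_S(Y)$ except with probability $\tau+k/d$, and given $Y$ it takes at most $(q+1)^k+1$ values. Fano's inequality gives $I(A_S;R_S|Y)\le H(R_S|Y)\le\varepsilon$. ◀

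### 4.2 With Few Labels, the Tradeoff Is Approximately Local

The populations above have very many labels. The next theorem shows that a large alphabet is necessary. From here on, attributes are binary and deviations are measured in total variation.

▶ **Theorem 8** (From local to global)**.** *Consider a population with binary attributes and at most $L$ labels. Suppose that every $S$ with $|S|\le k$ has a predictor $R_S$ with $\Delta_{\rm sep}(R_S;A_i)\le\xi$ and $\Delta_{\rm suff}(R_S;A_i)\le\eta$ for all $i\in S$. Then for every integer $J\ge1$, some predictor $R$ has $\Delta_{\rm sep}(R;A_i)\le\xi+\gamma$ and $\Delta_{\rm suff}(R;A_i)\le\eta+\gamma$ for all $i\in\mathcal I$, where*
$$\gamma=\frac1{\sqrt J}+3\sqrt{\frac1k\log\binom{L+J}{L}}.$$

The proof relies on a continuity bound.

▶ **Proposition 9.** *If two laws $P,Q$ of $(U,V,W)$ are at total variation distance $\delta$, then their values of $I_{\rm TV}(U;V|W)$ differ by at most $4\delta$.*

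**Proof.** The law $P(U|W)P(V,W)$ is within $\delta$ of $P(U|W)Q(V,W)$. The distance from the latter to $Q(U|W)Q(V,W)$ equals $\mathrm{TV}(P(U|W)Q(W),Q(U,W))$. This is at most $2\delta$, since both laws are within $\delta$ of $P(U,W)$. The triangle inequality completes the proof. ◀

**Proof of Theorem 8.** A *constraint* $c$ is an attribute together with one of the two criteria. Let $v_c(R)$ be the corresponding deviation minus $\xi$ or $\eta$, as appropriate. By time-sharing, the vectors $(v_c(R))_c$ form a convex set. If the conclusion fails, a separating hyperplane gives a distribution $\mu$ on constraints with $\mathbb E_{c\sim\mu}v_c(R)\ge\gamma$ for all predictors. We construct a predictor that violates this inequality.

Draw $c_1,\dots,c_k$ independently from $\mu$, let $S$ be the set of their attributes, and put $Z=(c_1,\dots,c_k,R_S)$. Given $Z$, draw synthetic labels $Y_1,\dots,Y_J$ independently from $P(Y|Z)$. Choose $j$ uniformly in $\{0,\dots,J-1\}$, and let $R$ be the histogram of $Y_1,\dots,Y_j$. This is a predictor with at most $\binom{L+J}L$ values. Let $R^c$ be the predictor obtained by conditioning on $c_1=c$.

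We first show that $R^c$ nearly satisfies $c$. Condition on $c_1=c$, and let $A$ be its attribute. Then $Z$ time-shares predictors that satisfy $c$. If $c$ is a separation constraint, post-processing gives $v_c(R^c)\le0$.

If $c$ is a sufficiency constraint, draw a fresh $\tilde A$ from $P(A|Z)$. The laws of $(A,Y,Z)$ and $(\tilde A,Y,Z)$ are within $\eta$, and hence so are those of $(A,Y,R)$ and $(\tilde A,Y,R)$. Also, $(A,R)$ and $(\tilde A,R)$ have the same law. Therefore $v_c(R^c)\le I_{\rm TV}(\tilde A;Y|R)$. The variables $Y,Y_1,\dots,Y_J$ are exchangeable given $\tilde A$, so the order of the synthetic labels carries no information, and
$$I(\tilde A;Y|R)=\frac1J\sum_{j=0}^{J-1}I(\tilde A;Y_{j+1}|Y_1,\dots,Y_j)\le\frac{\log2}J.$$
By Pinsker's inequality, $v_c(R^c)\le\sqrt{\log 2/(2J)}$.

Next we compare $R^c$ with $R$. The $c_j$ are independent of one another and of $X$, and they enter symmetrically. Hence
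$$I(c_1;X,R)=I(c_1;R|X)\le\frac1kI(c_1,\dots,c_k;R|X)\le\frac1k\log\binom{L+J}L.$$
The conditional law of the label and attributes given $X$ is unaffected by $(c_1,R)$. Pinsker's inequality and Proposition 9 now give
$$\mathbb E_{c\sim\mu}v_c(R)\le\sqrt{\frac{\log2}{2J}}+4\sqrt{\frac1{2k}\log\binom{L+J}L}<\gamma,$$
a contradiction. ◀

### 4.3 How Many Attributes Must Be Examined

Let $k^*(\varepsilon,L)$ be the least $k$ such that every $k$-locally sufficient population, with binary attributes and at most $L$ labels, has a predictor with $\Delta_{\rm suff}(R;A_i)\le\varepsilon$ for all $i$. Put
$$D:=\log\binom{L+J}{L},\qquad J:=\lceil\varepsilon^{-2}\rceil .$$

▶ **Theorem 10.** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ such that, for all $L\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$c_0\,D/\varepsilon^2\le k^*(\varepsilon,L)\le C_0\,D/\varepsilon^2 .$$

The lower bound again uses a core and a reserve. The core has $N$ types, each carrying a small bias that the reserve must cancel. Assigning reserve individuals to $N$ outputs can cancel the bias on about $\varepsilon^{-2}\log N$ attributes, but not on many more. Additional attributes prevent the predictor from cancelling biases by merging types.

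We need three ingredients. The first is a supply of types, constructed in Appendix A.

▶ **Lemma 11.** *For $L\ge2$ and $\varepsilon$ below an absolute constant, there are distributions $p_1,\dots,p_N$ on $[L]$, a number $\beta>0$ and a vector $\chi\in\{\pm1\}^L$ such that $\log N=\Omega(D)$ and, for all $t\ne t'$,*
$$\|p_t\|_2\le\beta,\qquad\|p_t-p_{t'}\|_2^2\ge256\,\varepsilon\beta,\qquad|\langle\chi,p_t\rangle|\le\tfrac12 .$$

The second is a bounded function with prescribed linear part. For a real vector $u$ with $\|u\|_2\le1$ and a sign vector $z$ of the same length, let
$$\psi_u(z):=\tfrac12\operatorname{Im}\prod_j\big(1+\sqrt{-1}\,u_jz_j\big).$$
The product has modulus at most $\sqrt e$. Expanding it shows that, for uniform $z$,
$$|\psi_u|\le1,\qquad\mathbb E\,\psi_u(z)=0,\qquad\mathbb E[\psi_u(z)\,z]=u/2.\tag{5}$$

The third describes how to assign the reserve, and is proved in Appendix B. Set
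$$\delta=384\varepsilon,\qquad k=\Big\lfloor\frac{\log N}{16\delta^2}\Big\rfloor,\qquad m=\Big\lceil\frac{2\log(2N)}{\varepsilon^2}\Big\rceil,$$
and let $\pi=\frac1N\sum_tp_t$ and $\lambda(y)=\frac12\big(\pi(y)+\frac1L\big)$.

▶ **Lemma 12.** *For $\varepsilon$ below an absolute constant, there are $\sigma_1,\dots,\sigma_N\in\{\pm1\}^m$ with the following property. For each $S\subseteq[m]$ with $|S|\le k$, there are functions $\varphi_{t,y}:\{\pm1\}^m\to[0,\infty)$ such that, for uniform $z$,*
$$\mathbb E\,\varphi_{t,y}(z)=\tfrac14,\qquad \mathbb E[\varphi_{t,y}(z)z_i]=\tfrac{\delta}{12}\sigma_{t,i}\quad(i\in S),$$
*and $\frac1N\sum_tp_t(y)\varphi_{t,y}(z)\le\lambda(y)$ for all $y$ and $z$.*

**Proof of Theorem 10.** The identity $\binom{L+J}L=\prod_{l=1}^L(1+J/l)$ implies, for integers $a\geq 1$,
$$\log\binom{L+aJ}L\le a\log\binom{L+J}L.\tag{6}$$
Theorem 8, with $\xi=1$, $\eta=0$ and $4J$ in place of $J$, therefore gives $k^*\le\lceil144D/\varepsilon^2\rceil$.

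For the lower bound, let the core and the reserve each have probability $\frac12$. In the core, $X=t$ is uniform in $[N]$ and $Y\sim p_t$. In the reserve, $X=(y,z)$ and $Y=y$, where $y\sim\lambda$ and $z$ is an independent uniform element of $\{\pm1\}^m$. The attributes take values $\pm1$. They are independent given $(X,Y)$, with the following conditional means.

| Attribute | Core, $X=t$, $Y=y$ | Reserve, $X=(y,z)$ |
|---|---|---|
| Anchor $G_0$ | $1$ | $0$ |
| Anchor $G_g$, for $g\in\{\pm1\}^L$ | $\psi_{p_t/\beta}(g)$ | $0$ |
| Target $A_i$, for $i\in[m]$ | $-\frac\delta{12}\sigma_{t,i}\chi_y$ | $z_i\chi_y$ |

*The population is $k$-locally sufficient.* Fix a set $S$ of at most $k$ targets. Output $t$ on core type $t$. On a reserve individual $(y,z)$, output $t$ with probability $p_t(y)\varphi_{t,y}(z)/(N\lambda(y))$, and otherwise output a separate symbol that names $y$. Lemma 12 ensures that this is well defined.

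The event $\{R=t,Y=y\}$ has core mass $p_t(y)/(2N)$, and one quarter as much reserve mass. On this event each target in $S$ has mean zero, because the two contributions cancel. Each anchor has $\frac45$ of its core mean. None of these means depends on $y$, and $Y$ is constant on the remaining outputs. Hence $R$ is sufficient for all targets in $S$ and all anchors.

*No predictor has deviation at most $\varepsilon$ on all attributes.* Suppose that $R$ does, and let $s_r=P(Y|r)$. For every attribute $A$,
$$\mathbb E\big\|\mathbb E[A(e_Y-s_R)\mid R]\big\|_1=2\Delta_{\rm suff}(R;A)\le2\varepsilon.\tag{7}$$
Given $R=r$, let $w_r$ be the probability of the core and $\nu_r$ the law of the type within the core. Let $t(r)$ be a mode of $\nu_r$, and put $\bar p_r=\mathbb E_{t\sim\nu_r}p_t$. If $w_r=0$, choose $\nu_r$ arbitrarily.

For $G_0$, (7) says that $\mathbb E[w_R\|\bar p_R-s_R\|_1]\le2\varepsilon$. Combining this with (7) for $G_g$ gives
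$$\mathbb E\Big[w_R\big\|\mathbb E_{t\sim\nu_R}\,\psi_{p_t/\beta}(g)(p_t-\bar p_R)\big\|_1\Big]\le4\varepsilon .$$
Bound the norm below by the inner product with $g$, and average over uniform $g$. By (5) and Lemma 11, the average norm is at least
$$\frac{\mathbb E_{t\sim\nu_R}\langle p_t,p_t-\bar p_R\rangle}{2\beta}=\frac{\mathbb E_{t,t'\sim\nu_R}\|p_t-p_{t'}\|_2^2}{4\beta}\ge64\varepsilon\big(1-\max_t\nu_R(t)\big),$$
where $t$ and $t'$ are independent. It follows that
$$P\big(\text{core},\ X\ne t(R)\big)\le\tfrac1{16}.\tag{8}$$

Now write $\alpha_r=\langle\chi,s_r\rangle\in[-1,1]$ and consider
$$\Xi:=\frac1m\sum_{i=1}^m\mathbb E\big[\sigma_{t(R),i}\,A_i\,(\chi_Y-\alpha_R)\big].$$
By (7), $|\Xi|\le2\varepsilon$. The contribution of the core is
$$-\frac\delta{12}\,\mathbb E\Big[\mathbf 1_{\rm core}\,\frac{\langle\sigma_{t(R)},\sigma_X\rangle}m\,\big(1-\alpha_R\langle\chi,p_X\rangle\big)\Big].$$
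The last factor lies in $[\frac12,\frac32]$. By (8), this contribution is at most
$$-\frac\delta{12}\Big(\frac12\cdot\frac7{16}-\frac32\cdot\frac1{16}\Big)=-4\varepsilon.$$
The reserve has probability $\frac12$ and $|\chi_Y-\alpha_R|\le2$. By the standard bound on maxima of subgaussian variables, its contribution is at most
$$\frac1m\,\mathbb E\max_t|\langle\sigma_t,z\rangle|\le\sqrt{\frac{2\log(2N)}m}\le\varepsilon .$$
Thus $\Xi\le-3\varepsilon$, a contradiction. We conclude that $k^*\ge k+1=\Omega(D/\varepsilon^2)$. ◀

Taking $L=2$ and inverting the bound gives a statement about ordinary multicalibration.

▶ **Corollary 13.** *Over $k$-locally sufficient populations with $Y$ and all $A_i$ in $\{0,1\}$, the supremum of*
$$\inf_R\,\max_i\ \mathbb E_R\big|\operatorname{Cov}[A_i,Y|R]\big|$$
*is $\Theta\big(\sqrt{(\log k)/k}\big)$ as $k\to\infty$.*

In particular, even with binary labels, there is no fixed $k$ for which local sufficiency guarantees exact multicalibration when the attributes are not determined by the data.

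## 5 Discussion

An obstruction to sufficiency can belong to a family of attributes without belonging to any small part of it. A criterion sharper than that of [4] may detect more individual cases. But if it examines a bounded number of binary attributes and the labels are unrestricted, the largest deviation it can miss remains half a bit.

Our examples are worst-case constructions. Those of Theorem 5 use very large alphabets and attribute families, and the constants in Theorem 10 are far from optimized. It remains open how many labels are needed to come within $\varepsilon$ of half a bit. It would also be interesting to find the analogue of Theorem 10 when local sufficiency is required for the whole tuple $A_S$, as it is in Theorem 5.

## A Separated Label Distributions

**Proof of Lemma 11.** Group the labels into pairs, ignoring a possible leftover label, and let $\chi$ take opposite signs within each pair. Let $K=\lfloor2^{-29}\varepsilon^{-2}\rfloor$, which we may assume is positive.

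We choose $d$ disjoint blocks of labels, all of the same shape, and $Q\ge2$ distributions $u_1,\dots,u_Q$ on a block. They will satisfy $|\langle\chi,u_j\rangle|\le\frac12$ and
$$\|u_j-u_{j'}\|_2^2\ge2^{11}\varepsilon\sqrt d\qquad(j\ne j').\tag{9}$$

If $L\ge4K$, take $d=K$ and $Q=\lfloor L/(2K)\rfloor$. A block consists of $Q$ pairs, and $u_j$ is uniform on the $j$th pair. The squared distances equal one, so (9) holds. Moreover,
$$\log\binom{L+K}L\le K\log\big(e(1+L/K)\big)=O(d\log Q).$$

If $L<4K$, take $d=\lfloor L/2\rfloor$ and $Q=\lfloor2(2K/d)^{1/4}\rfloor$. A block is a single pair, and $u_j=\big(\frac14+\frac j{2Q},\,\frac34-\frac j{2Q}\big)$. The squared distances are at least $\frac1{2Q^2}\ge\frac18\sqrt{d/(2K)}$, which gives (9). Since $L\le3d$ and $K/L\le Q^4$,
$$\log\binom{L+K}L\le L\log\big(e(1+K/L)\big)=O(d\log Q).$$

A Hamming ball of radius $d/8$ in $[Q]^d$ has at most $2^{0.55d}Q^{d/8}\le Q^{3d/4}$ elements. Greedy selection therefore gives a code with $N\ge Q^{d/4}$ words and distances at least $d/8$. For a codeword $t$, let $p_t=\frac1d(u_{t_1},\dots,u_{t_d})$, and set $\beta=1/\sqrt d$. Then $\|p_t\|_2\le\beta$ and $|\langle\chi,p_t\rangle|\le\frac12$. By (9),
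$$\|p_t-p_{t'}\|_2^2\ge\frac d8\cdot\frac{2^{11}\varepsilon\sqrt d}{d^2}=256\,\varepsilon\beta .$$
Finally, $J=O(K)$, so (6), applied with $K$ in place of $J$, gives $D=O\big(\log\binom{L+K}L\big)=O(\log N)$. ◀

## B Details for the Assignment of the Reserve

**Proof of Lemma 12.** We first check that, for $\varepsilon$ below an absolute constant,
$$2L^2\log(8Lm)\le\sqrt N.\tag{10}$$
By Bernoulli's inequality,
$$D=\sum_{j=1}^J\log(1+L/j)\ge\log(1+L)\log J.$$
Since $\log N=\Omega(D)$, it follows that $\log N/\log L\to\infty$ as $\varepsilon\to0$, uniformly in $L$. It also follows that $\log(8Lm)=O(\log N)$. These two facts imply (10). We may also assume $\delta\le1$.

Choose the signs $\sigma_{t,i}$ independently and uniformly. For a label $y$ and a nonempty $U\subseteq[m]$, put
$$b_{y,U}=\frac1N\sum_tp_t(y)\prod_{i\in U}\sigma_{t,i}.$$
By Hoeffding's inequality, the bound
$$b_{y,U}^2\le\frac{2|U|\log(8Lm)}N\tag{11}$$
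fails with probability at most $2(8Lm)^{-|U|}$. These probabilities sum to at most $2\sum_{j\ge1}8^{-j}<1$. Fix signs for which (11) holds for all $y$ and $U$.

Given $S$, define
$$f_t(z)=\prod_{i\in S}(1+\delta\sigma_{t,i}z_i),\qquad F_y(z)=\frac1N\sum_tp_t(y)f_t(z).$$
Then $f_t\ge0$, $\mathbb Ef_t=1$, and $\mathbb E[f_tz_i]=\delta\sigma_{t,i}$ for $i\in S$. Also $\mathbb Ef_t^4\le(1+6\delta^2+\delta^4)^k\le e^{6k\delta^2}$.

The function $F_y$ has mean $\pi(y)$. By Parseval's identity and (11),
$$\operatorname{Var}F_y=\sum_{\emptyset\ne U\subseteq S}\delta^{2|U|}b_{y,U}^2\le\frac{2\log(8Lm)}N\,k\delta^2e^{k\delta^2}\le\frac{2\log(8Lm)}N\,e^{2k\delta^2}.$$

We discard the set $\mathcal B_y=\{z:F_y(z)>\pi(y)+1/L\}$ and restore the lost moments with a Riesz product. Let $u_{t,y}=\big(\mathbb E[f_t\mathbf 1_{\mathcal B_y}z_i]\big)_{i\in S}$. The inequalities of Bessel, Cauchy–Schwarz and Chebyshev give, in turn,
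$$\|u_{t,y}\|_2^4\le\big(\mathbb E[f_t^2\mathbf 1_{\mathcal B_y}]\big)^2\le\mathbb E[f_t^4]\,P(\mathcal B_y)\le\frac{2L^2\log(8Lm)\,e^{8k\delta^2}}N.$$
This is at most one, by (10) and $e^{8k\delta^2}\le\sqrt N$. We may therefore define
$$\varphi_{t,y}(z):=\frac1{12}\Big(f_t(z)\mathbf 1[z\notin\mathcal B_y]+\mathbb E[f_t\mathbf 1_{\mathcal B_y}]+2+2\psi_{u_{t,y}}(z_S)\Big).$$
By (5), this function is nonnegative, has mean $\frac14$, and satisfies $\mathbb E[\varphi_{t,y}z_i]=\delta\sigma_{t,i}/12$ for $i\in S$. The last three terms in the parentheses sum to at most five, so
$$\frac1N\sum_tp_t(y)\varphi_{t,y}(z)\le\frac1{12}\Big(\pi(y)+\frac1L+5\pi(y)\Big)\le\lambda(y).\qquad◀$$
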